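# The Cost of Many Classes in Empirical Risk Minimization Based on Convex Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Sun (2006) proved that the constrained comparison method over weighted votes is consistent. For the exponential loss, their estimate grows exponentially with the number $K$ of classes. We show that an exponential cost is inherent in the method. Take decision stumps in the plane, a large sample size $n$, $2\le K\le\sqrt n$, and any total weight $\lambda\ge 29\ln n$. We construct a distribution whose optimal score is itself a weighted vote, and on which the expected excess classification error is at least a constant times $\min\{1,\sqrt K\,n^{-1/(2K)}\}$. An upper bound for base classes of VC dimension $V$ matches this within a factor of order $(\lambda^2V)^{1/(2K)}$. Another convex loss learns the same family of distributions from a sample of size polynomial in $K$, $\lambda$ and $V$. The construction also applies to other fixed convex losses with positive curvature at the origin, where a superpolynomial slope forces a superpolynomial sample size.

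**Keywords:** multiclass classification, empirical risk minimization, constrained comparison method, lower bound, number of classes, Tsybakov noise condition

## 1. Introduction

We study how many samples empirical risk minimization (ERM) with a convex loss needs when the number of classes is large.

Let $(X,Y)$ have distribution $D$ on $\mathcal X\times\{1,\ldots,K\}$, and put $q_c(x)=\mathbb P\{Y=c|X=x\}$. Write $\mathcal R(h)=\mathbb P\{h(X)\ne Y\}$ for the error of a classifier $h$, and $\mathcal R^*$ for the Bayes error. A vector function $\mathbf f$ with values in $\Omega=\{\mathbf f\in\mathbb R^K:\sum_cf_c=0\}$ defines the classifier $C(\mathbf f)=\arg\max_cf_c$, with ties broken arbitrarily.

For a convex loss $\phi$, the constrained comparison method (Lee et al., 2004; Zhang, 2004) is based on

$$\Psi_y(\mathbf f)=\sum_{c\ne y}\phi(-f_c),\qquad \mathcal E(\mathbf f)=\mathbb E\Psi_Y(\mathbf f(X)),\qquad \mathcal E_n(\mathbf f)=\frac1n\sum_{i=1}^n\Psi_{Y_i}(\mathbf f(X_i)),$$

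where the $(X_i,Y_i)$ are independent with distribution $D$. Let $\mathcal E^*$ be the infimum of $\mathcal E$ over all measurable $\Omega$-valued functions. Given a set $\mathcal H$ of base classifiers, the weighted votes of total weight $\lambda$ form the set

$$\mathcal F_\lambda=\Big\{\Big(\sum_{j=1}^J\beta_jT_c(h_j(\cdot))\Big)_{c=1}^K:\ J\ge1,\ h_j\in\mathcal H,\ \beta_j>0,\ \sum_j\beta_j=\lambda\Big\},$$

where $T_c(h)=KI_{\{h=c\}}-1$. We call $\hat{\mathbf f}\in\mathcal F_\lambda$ an *$\varepsilon$-minimizer* if $\mathcal E_n(\hat{\mathbf f})\le\inf_{\mathcal F_\lambda}\mathcal E_n+\varepsilon$. Throughout, $V\ge1$ bounds the VC dimension of $\{\{x:h(x)\ne c\}:h\in\mathcal H\}$ for every $c$.

Chen and Sun (2006), extending the binary result of Lugosi and Vayatis (2004), proved consistency when the approximation error $A(\lambda)=\inf_{\mathcal F_\lambda}\mathcal E-\mathcal E^*$ tends to zero and $\lambda$ grows slowly with $n$. Their main example is $\phi(t)=e^{-t}$. For this loss their Example 2.5 and Lemma 3.2 bound the expected excess error by a constant times

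$$\Big(A(\lambda)+\varepsilon+\lambda K^2e^{\lambda(K-1)}\sqrt{V\ln n/n}\Big)^{1/2}.\tag{1}$$

The constant in their inequality between excess error and excess risk is bounded in $K$. The exponential factor enters only as a worst-case Lipschitz constant, so one might expect a finer analysis to replace it by a polynomial.

We show that this is impossible, even with no approximation error. Let $\mathcal D_\lambda$ be the family of distributions for which some $\mathbf f^*\in\mathcal F_\lambda$ satisfies $\mathcal E(\mathbf f^*)=\mathcal E^*$. For the exponential loss we prove that the last term in (1) can be replaced by $K(\lambda^2V/n)^{1/K}$. We also prove that, for stumps with $\lambda\ge29\ln n$, $K\le\sqrt n$ and $n$ large, it cannot be of smaller order than $\min\{1,Kn^{-1/K}\}$. In this range, a small excess error $\eta$ on all of $\mathcal D_\lambda$ requires

$$n\ge(k'K/\eta^2)^K,$$

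while $n\ge\lambda^2V(k''K/\eta^2)^K$ is sufficient. Here $k'$ and $k''$ are absolute constants.

Later work has refined the comparison inequalities for this method (Ávila Pires et al., 2013; Ávila Pires and Szepesvári, 2016) and shown that the square root in them is unavoidable for smooth losses (Mao et al., 2024). Osokin et al. (2017) showed that such inequalities can deteriorate with the number of labels. Our obstruction arises in estimation, for a loss whose comparison inequality does not deteriorate.

Two earlier binary lower bounds are close in spirit. Long and Servedio (2010) showed that label noise can mislead convex boosting at the level of the true risk. In our examples the minimizer of the true risk gives the Bayes rule, and ERM fails because some noise is missing from the sample. Hazan et al. (2014) showed that fast rates in logistic regression can require a sample size exponential in the norm of the predictor. There a slow rate with polynomial constants remains available, whereas our examples have constant excess classification error.

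Our lower bounds concern uniform guarantees. The distribution depends on $n$ and $K$, so there is no conflict with consistency for a fixed distribution. They hold simultaneously for all $\lambda$ above a stated level, including data-dependent choices, and make no claim about smaller $\lambda$.

Section 2 contains the construction and the lower bounds. Section 3 proves the upper bound, determines how many classes the method can handle, and shows that a change of loss removes the exponential cost. We write $\lesssim$ and $\asymp$ for relations up to absolute constants, and assume that suprema and selected minimizers are measurable.

## 2. Bounding Classification Error from Below

In this section $\mathcal X=\mathbb R^2$ and $\mathcal H$ is the set of decision stumps. A stump compares one coordinate with a threshold and assigns a label to each side. The two labels may coincide, and we may take $V=3$.

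The idea is to place a large mass at one point whose label noise is too rare to be observed. The empirical risk then rewards a larger score at that point than the true risk does. A linear identity satisfied by all votes of stumps passes this increase on to other points, where it changes the predicted label.

Let $\mathbf u=(1,-\frac1{K-1},\ldots,-\frac1{K-1})$. For an integer $l\ge2$, define

$$x_0=(l+1,1),\qquad x_{2i-1}=(i,i)\ \ (1\le i\le l+1),\qquad x_{2i}=(i,i+1)\ \ (1\le i\le l).$$

**Lemma 2.1** *The sets $\mathcal F_\lambda$ increase with $\lambda$, and every $\mathbf f\in\mathcal F_\lambda$ satisfies*

$$\sum_{j=0}^{2l+1}(-1)^j\mathbf f(x_j)=0.\tag{2}$$

*Conversely, suppose that $\sum_j(-1)^jb_j=0$ and $b_1,b_{2l+1}\ge0$. Then there is $\mathbf g\in\mathcal F_\lambda$ with $\mathbf g(x_j)=b_j\mathbf u$ for all $j$, provided that*

$$\lambda\ge\frac{b_1+b_{2l+1}}{K-1}+2\sum_{j=2}^{2l}|b_j|.$$

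**Proof.** Equal weights on the $K$ constant classifiers give the zero function, so the sets increase. In either coordinate, each of the values $1,\ldots,l+1$ occurs once among the points of even index and once among those of odd index. Hence (2) holds for functions of one coordinate, and therefore for all votes.

Let $S$ be one side of a threshold. Average the $K$ stumps that have label $c$ on $S$. The resulting vote has weight one, equals $(T_{c'}(c))_{c'=1}^K$ on $S$, and vanishes off $S$. Taking $c=1$ shows that $I_S\mathbf u$ is a vote of weight $1/(K-1)$. Averaging over $c\ne1$ shows that $-I_S\mathbf u$ is a vote of weight one.

Let $S_{2i}$ and $S_{2i-1}$ be the sets where the first, respectively the second, coordinate is at most $i$. Among $x_1,\ldots,x_{2l+1}$, the set $S_j$ contains exactly $x_1,\ldots,x_j$. Thus

$$\mathbf g=\Big(b_1I_{S_1}+b_{2l+1}I_{\mathcal X\setminus S_{2l}}+\sum_{j=2}^{2l}b_j(I_{S_j}-I_{S_{j-1}})\Big)\mathbf u$$

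has at most the stated weight and takes the required values for $j\ge1$. Its value at $x_0$ follows from (2). ■

**Assumption 2.2** *The loss $\phi$ is nonnegative, differentiable, convex and nonincreasing on $\mathbb R$. It is twice continuously differentiable near $0$, and $\phi''(0)>0$.*

Write $\psi(t)=\phi(-t)$, and note that $\psi'(0)>0$. Given $l\ge2$, $0<\theta\le1$ and $0<v<w$, put

$$(a_j,b_j)=\begin{cases}(\theta,-\theta),&j=2,4,\ldots,2l,\\(2\theta,3\theta),&j=3,5,\ldots,2l-1,\\(v,w),&j=1,\ 2l+1,\\ \big(2v+(l-2)\theta,\ 2w+(4l-3)\theta\big),&j=0.\end{cases}$$

Both sequences have alternating sum zero. By Lemma 2.1 there are $\mathbf f^*,\mathbf g\in\mathcal F_{\lambda_0}$ such that

$$\mathbf f^*(x_j)=a_j\mathbf u,\qquad \mathbf g(x_j)=b_j\mathbf u,\qquad \lambda_0=\frac{2w}{K-1}+8l\theta.$$

We shall choose $D$ so that $\mathbf f^*$ minimizes the true risk, while $\mathbf g$ becomes the best vote once the noise at $x_0$ is removed.

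Let $H(t)=\min\{t^2,|t|\}$. Suppose that there is $\kappa\in(0,1]$ such that

$$\psi'(z)>0,\qquad \psi(z+t)-\psi(z)\ge\psi'(z)\big(t+\kappa H(t)\big)\quad(t\in\mathbb R)\tag{3}$$

for every $z=g_c(x_j)$ with $(j,c)\ne(0,1)$. This will be checked in each application.

To define the conditional probabilities, set

$$\rho_j=\frac{\psi'(-a_j/(K-1))}{\psi'(a_j)},\qquad r'_j=\frac{K-1}{K-1+\rho_j},\qquad r_j=\rho_jr'_j.$$

Here $0<\rho_j<1$, where positivity follows from (3) and $a_j\le b_0$. Hence $\frac12\le r_j'\le1$. Let $q_1(x_j)=1-r_j$ and $q_c(x_j)=1-r_j'$ for $c\ne1$. These numbers sum to one. The Bayes label is $1$ at every point, and

$$q_1(x_j)-q_c(x_j)\ge(1-\rho_j)/2,\qquad c\ne1.\tag{4}$$

Moreover,

$$r_j\psi'(a_j)=r'_j\psi'\big(-a_j/(K-1)\big).\tag{5}$$

This is the first-order condition for $a_j\mathbf u$ to minimize the conditional risk over $\Omega$.

To define the masses, set

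$$d_0=\psi'\Big(\frac{-b_0}{K-1}\Big),\qquad d_j=(-1)^{j+1}\Big(r_j\psi'(b_j)-r'_j\psi'\Big(\frac{-b_j}{K-1}\Big)\Big)\quad(j\ge1).$$

For $j\ge1$, the difference $b_j-a_j$ has sign $(-1)^{j+1}$. Therefore (5) gives

$$d_j=r_j|\psi'(b_j)-\psi'(a_j)|+r'_j\Big|\psi'\Big(\frac{-b_j}{K-1}\Big)-\psi'\Big(\frac{-a_j}{K-1}\Big)\Big|.\tag{6}$$

All $d_j$ are positive by (3). Give $x_j$ the mass $p_j=F/d_j$, where $1/F=\sum_j1/d_j$. This defines $D$, and $D\in\mathcal D_{\lambda_0}$ by (5) and convexity.

Finally, let $\tilde D$ be obtained from $D$ by setting $Y=1$ whenever $X=x_0$. Let $\pi_{j,c}$ be the probability of $\{X=x_j,Y\ne c\}$ under $\tilde D$. Only $\pi_{0,1}$ vanishes, and sums and minima over $(j,c)$ will omit this pair. Put

$$\pi=\min_{j,c}\pi_{j,c},\qquad U=\sum_{j,c}\psi'(g_c(x_j)),\qquad \Gamma=\frac{\kappa}{16}\,l\,p_2r_2\,\psi'(-\theta)\,\theta^2.$$

**Lemma 2.3** *Under Assumption 2.2 and condition (3), the following holds for a sample from $D$, except with probability at most*

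$$np_0\rho_0+\frac{U}{\kappa n\Gamma}+4(l+1)K\exp(-\kappa^2n\pi/48).\tag{7}$$

*For every $\lambda\ge\lambda_0$, every $\Gamma$-minimizer $\hat{\mathbf f}\in\mathcal F_\lambda$ satisfies*

$$\mathcal R(C(\hat{\mathbf f}))-\mathcal R^*\ge lp_2(1-\rho_2)/4.$$

**Proof.** Relabel all observations at $x_0$ with $1$. This gives a sample from $\tilde D$, which equals the original sample except with probability at most $np_0\rho_0$.

In the relabeled sample, write the frequency of $\{X=x_j,Y\ne c\}$ as $\pi_{j,c}(1+\delta_{j,c})$. Put $\alpha_{j,c}=\pi_{j,c}\psi'(g_c(x_j))$. Since $\mathbb E\delta_{j,c}^2\le1/(n\pi_{j,c})$, we have $\mathbb E\sum\alpha_{j,c}\delta_{j,c}^2\le U/n$. The multiplicative Chernoff bound gives $\mathbb P\{|\delta_{j,c}|>\kappa/4\}\le2e^{-\kappa^2n\pi/48}$. By Markov's inequality and a union bound, outside an event of probability at most (7) the two samples coincide and

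$$\sum_{j,c}\alpha_{j,c}\delta_{j,c}^2<\kappa\Gamma,\qquad \max_{j,c}|\delta_{j,c}|\le\kappa/4.\tag{8}$$

Fix such a sample.

Let $\mathbf f$ be any vote, and put $t_{j,c}=f_c(x_j)-g_c(x_j)$. The $K$ components of $\mathbf f(x_j)-\mathbf g(x_j)$ sum to zero. By the choice of the masses and by (2),

$$\sum_{j,c}\alpha_{j,c}t_{j,c}=\sum_{j=0}^{2l+1}(-1)^{j+1}p_jd_j\,t_{j,1}=F\sum_{j=0}^{2l+1}(-1)^{j+1}t_{j,1}=0.\tag{9}$$

If $|\delta|\le\kappa/4$, then $\delta t+\frac\kappa4H(t)\ge-\delta^2/\kappa$ for all $t$. Indeed, the left side is nonnegative for $|t|\ge1$, and for $|t|\le1$ we complete the square. Using (3), (9) and (8) in turn, we obtain

$$\begin{aligned}\mathcal E_n(\mathbf f)-\mathcal E_n(\mathbf g)&\ge\sum_{j,c}\alpha_{j,c}(1+\delta_{j,c})\big(t_{j,c}+\kappa H(t_{j,c})\big)\\&\ge\sum_{j,c}\alpha_{j,c}\Big(\delta_{j,c}t_{j,c}+\frac\kappa2H(t_{j,c})\Big)\\&>\frac\kappa4\sum_{j,c}\alpha_{j,c}H(t_{j,c})-\Gamma.\end{aligned}$$

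Suppose that $C(\mathbf f)$ predicts $1$ at $l/2$ or more of the points $x_2,x_4,\ldots,x_{2l}$. At each such point $f_1\ge0$, so $t_{j,1}\ge\theta$. The last expression is then at least $2\Gamma-\Gamma$. Since $\mathbf g\in\mathcal F_\lambda$ for all $\lambda\ge\lambda_0$, such an $\mathbf f$ is not a $\Gamma$-minimizer. Every $\Gamma$-minimizer therefore misclassifies more than $l/2$ of these points, and (4) gives the conclusion. ■

We first apply the lemma to the exponential loss. Put

$$\omega=\min\{1,Kn^{-1/K}\},\qquad \Lambda=\frac{\ln n}{K}+28\min\{K,n^{1/K}\}.$$

We have $\Lambda\le29\ln n$ for $n\ge16$, and $\Lambda\le80$ when $K\ge\ln n$. Following Chen and Sun, let $m(x)$ be the gap between the two largest distinct values among the $q_c(x)$, with $m(x)=0$ if all are equal.

**Theorem 2.4** *Let $\phi(t)=e^{-t}$. There are absolute constants $k\in(0,1)$ and $n_0$ with the following property. If $n\ge n_0$, $2\le K\le\sqrt n$ and $\sqrt\omega\le\theta\le1$, then there is $D\in\mathcal D_\Lambda$, with a constant Bayes rule, such that*

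$$m(X)\ge k\theta\ \text{ a.s.},\qquad \mathbb P\{m(X)<k\}\le\frac{\omega}{k\theta^2}.\tag{10}$$

*With probability at least $3/4$, for all $\lambda\ge\Lambda$ and all $k\omega$-minimizers $\hat{\mathbf f}\in\mathcal F_\lambda$,*

$$\mathcal R(C(\hat{\mathbf f}))-\mathcal R^*\ge k\omega/\theta.$$

*In particular, $\theta=\sqrt\omega$ gives the lower bound $k\min\{1,\sqrt K\,n^{-1/(2K)}\}$.*

**Proof.** We have

$$e^t-1-t\ge H(t)/3.\tag{11}$$

This follows from Taylor's formula for $t\ge-1$ and then from convexity for $t<-1$. Thus (3) holds with $\kappa=1/3$.

Let $N=n^{1/K}$ and $M=\min\{K,N\}$, so that $\omega=M/N$. Choose

$$l=\lceil2M/\theta\rceil,\qquad v=\frac{K-1}{2K}\ln(10n),\qquad w=v+1.$$

Then $l\theta\le3M$, and $\lambda_0\le K^{-1}\ln(10n)+2+24M\le\Lambda$.

Here $\rho_j=e^{-a_jK/(K-1)}$. Consequently $\rho_0\le1/(10n)$ and $\rho_1=\rho_{2l+1}=(10n)^{-1/2}$. For $2\le j\le2l$ we have $r_j\asymp1$ and $1-\rho_j\asymp\theta$, and (6) gives $d_j\asymp\theta$. At the other three points,

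$$d_1=d_{2l+1}=r'_1e^{-v/(K-1)}\big(e-e^{-1/(K-1)}\big)\asymp N^{-1/2},$$

$$d_0=(10n)^{-1/K}\exp\Big(-\frac{2+(4l-3)\theta}{K-1}\Big)\asymp N^{-1},$$

where we used $l\theta\le3K$. Since $l/\theta\lesssim M/\theta^2\le N$, it follows that $F\asymp1/N$. Hence

$$p_0\asymp1,\qquad p_1=p_{2l+1}\asymp N^{-1/2},\qquad p_j\asymp\frac1{N\theta}\quad(2\le j\le2l).$$

The points $x_2,\ldots,x_{2l}$ have total mass of order $\omega/\theta^2$. Together with (4), this proves (10). We also get $\Gamma\asymp\omega$ and $lp_2(1-\rho_2)\asymp\omega/\theta$.

It remains to bound (7). Its first term is at most $1/10$. For the second, $U\lesssim lK+e^v\lesssim lK+\sqrt{n/N}$ and $\theta\ge N^{-1/2}$. Therefore

$$\frac U{n\Gamma}\lesssim\frac{KN^{3/2}}n+\sqrt{\frac Nn}\lesssim n^{-1/8}.$$

The last step is direct for $K=2,3$. For $K\ge4$ it uses $K\le\sqrt n$ and $N\le n^{1/4}$. For the third term, $lK\lesssim n$ and $\pi\gtrsim\min\{N^{-1},(nN)^{-1/2}\}\ge n^{-3/4}$. Thus (7) is at most $1/4$ once $n$ exceeds an absolute constant, and Lemma 2.3 applies. ■

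**Remark 2.5** *The Tsybakov noise condition with exponent $s\in[0,1)$ and constant $\gamma$ is*

$$\mathbb P\{0<m(X)<t\}\le\gamma t^{s/(1-s)},\qquad 0<t\le1.\tag{12}$$

*Take $\theta=\omega^{(1-s)/(2-s)}$, so that $\omega/\theta^2=\theta^{s/(1-s)}$. Considering $t\le k\theta$, $k\theta<t\le k$ and $t>k$ separately, we see that (10) implies (12) with $\gamma=k^{-1/(1-s)}$. The lower bound is then $k\omega^{1/(2-s)}$. With $\theta=1$, the gap $m(X)$ is bounded below by an absolute constant, and the lower bound is still $k\omega$.*

For a general loss, the estimate of Chen and Sun contains the slope $|\phi'(-\lambda(K-1))|$. The next result shows that the slope at a distance proportional to $K$ must enter the sample size.

**Theorem 2.6** *Let $\phi$ be a fixed loss satisfying Assumption 2.2. There are $k_1,k_2>0$, depending only on $\phi$, with the following property. If*

$$k_2K^2\le n\le k_1K|\phi'(-k_1K)|,$$

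*then there is $D\in\mathcal D_K$, with a constant Bayes rule and $m(X)\ge k_1$, such that with probability at least $3/4$, for all $\lambda\ge K$ and all $k_1$-minimizers $\hat{\mathbf f}\in\mathcal F_\lambda$,*

$$\mathcal R(C(\hat{\mathbf f}))-\mathcal R^*\ge k_1.$$

**Proof.** In this proof constants may depend on $\phi$. Fix $\theta\le1/12$ such that $\psi''$ is continuous and positive on $[-12\theta,12\theta]$. Take $l=K$, $v=2\theta$ and $w=3\theta$. Then $\lambda_0\le K$, $a_0=(K+2)\theta$ and $b_0=(4K+3)\theta$.

The numbers $z$ in (3) lie in $[-11\theta,3\theta]$, where $\psi'\asymp1$. Taylor's formula for $|t|\le\theta$, and convexity for $|t|>\theta$, give (3) with $\kappa$ depending only on $\phi$.

For $j\ge1$ we have $r_j\asymp1$. For all $j$ we have $1-\rho_j\ge1-\psi'(0)/\psi'(\theta)>0$. By (6) and the definition of $d_0$, all $d_j\asymp1$. Thus

$$p_j\asymp1/K,\qquad \pi\asymp1/K,\qquad \Gamma\asymp1,\qquad U\lesssim K^2,\qquad lp_2(1-\rho_2)\asymp1.$$

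Also $\rho_0\le\psi'(0)/\psi'(\theta K)$. For some $k'>0$, the quantity (7) is therefore at most a constant times

$$\frac n{K\psi'(\theta K)}+\frac{K^2}n+K^2e^{-k'n/K}.$$

Taking $k_1\le\theta$ small and $k_2$ large makes (7) at most $1/4$. Now apply Lemma 2.3. ■

In particular, if $|\phi'(-t)|$ is not bounded by a polynomial in $t>0$, then no polynomial in $K$ and $\lambda$ bounds the sample size beyond which a small constant accuracy is guaranteed on $\mathcal D_\lambda$.

**Example 2.7** *Let $\phi(t)=(1-t)_+^p$ with $p>2$. For large $K$, Theorem 2.6 gives a constant excess error at sample sizes of order $K^p$. The same holds for the loss $(\frac1{K-1}-t)_+^p$ of Chen and Sun, whose minimizers give the same classifiers after $\lambda$ is divided by $K-1$. By their Remark 2.7, all these losses satisfy a comparison inequality with exponent $1/2$, although the degree in our lower bound increases with $p$.*

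## 3. Consistency of Weighted Voting with Many Classes

In this section we show that Theorem 2.4 identifies the right rate. The space $\mathcal X$ and the base class $\mathcal H$ are now arbitrary, subject to the VC bound $V$.

We use two known facts about independent random signs $\sigma_i$ and $\sigma_{ic}$. The first is the contraction inequality of Maurer (2016). If real functions $\xi_i$ and vector functions $\zeta_i$ satisfy $|\xi_i(\mathbf f)-\xi_i(\mathbf f')|\le\|\zeta_i(\mathbf f)-\zeta_i(\mathbf f')\|_2$, then

$$\mathbb E\sup_{\mathbf f}\sum_i\sigma_i\xi_i(\mathbf f)\le\sqrt2\,\mathbb E\sup_{\mathbf f}\sum_{i,c}\sigma_{ic}\zeta_{i,c}(\mathbf f).\tag{13}$$

The second is that, for fixed points $X_i$ and numbers $L_i$,

$$\mathbb E\sup_{\mathbf f\in\mathcal F_\lambda}\sum_i\sigma_iL_if_c(X_i)=\lambda K\,\mathbb E\sup_{h\in\mathcal H}\sum_i\sigma_iL_iI_{\{h(X_i)=c\}}\lesssim\lambda K\Big(V\sum_iL_i^2\Big)^{1/2}.\tag{14}$$

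The inequality is Dudley's entropy bound for the measure with weights proportional to $L_i^2$. It uses the fact that, under any probability measure, a class of VC dimension $V$ has $L_2$ entropy $O(V\ln(2/t))$ at scale $t\le1$ (see van der Vaart and Wellner, 1996, Sections 2.2 and 2.6).

**Lemma 3.1** *Let $G_c(t,x,y)$ be Lipschitz in $t$ with constant $L_c(x,y)$, where $L_c$ and $G_c(0,\cdot,\cdot)$ are bounded. Put $G_{\mathbf f}(x,y)=\sum_cG_c(f_c(x),x,y)$. Then*

$$\mathbb E\sup_{\mathbf f\in\mathcal F_\lambda}\Big(\mathbb EG_{\mathbf f}(X,Y)-\frac1n\sum_iG_{\mathbf f}(X_i,Y_i)\Big)\lesssim\lambda K\sqrt{\frac Vn}\sum_c\big(\mathbb EL_c^2(X,Y)\big)^{1/2}.$$

**Proof.** Symmetrize, and bound the supremum by the sum over $c$ of the separate suprema. For each $c$, apply (13) with the scalar functions $\zeta_i(\mathbf f)=L_c(X_i,Y_i)f_c(X_i)$. Then use (14) and Jensen's inequality. ■

We apply this lemma to a function lying below the exponential loss. Truncation is a familiar device in consistency proofs for boosting (see Bartlett and Traskin, 2007). Here its level depends on both the point and the class, which is what yields the exponent $1/K$. The truncation is used only in the analysis.

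**Theorem 3.2** *Let $\phi(t)=e^{-t}$, and fix $K\ge2$, $\lambda>0$ and $\varepsilon\ge0$. Put*

$$B=A(\lambda)+\varepsilon+K(\lambda^2V/n)^{1/K}.$$

*For every distribution, every $\varepsilon$-minimizer $\hat{\mathbf f}\in\mathcal F_\lambda$ satisfies*

$$\mathbb E\mathcal R(C(\hat{\mathbf f}))-\mathcal R^*\lesssim\sqrt B.$$

*Under (12), the right side may be replaced by $(1+\gamma)B^{1/(2-s)}$.*

**Proof.** Let $\Delta_{\mathbf f}(x)=\max_cq_c(x)-q_{C(\mathbf f)(x)}(x)$, whose mean is the excess error. Put $Q=\mathbb E\Delta^2_{\hat{\mathbf f}}(X)$, where $X$ is independent of the sample. We prove that $Q\lesssim B$.

Set $\tau=\lambda^2K^2V/n$. Since $K^{2/K}\le3$, we have $K\tau^{1/K}\le3B$. As $Q\le1$, we may assume that $\tau<1$.

Fix $x$ and let $j$ be its Bayes label. From now on write

$$r_c=1-q_c(x),\qquad \mu=\Big(\prod_cr_c\Big)^{1/K}.$$

Then $r_c\ge1/2$ for $c\ne j$, and $\mu\le r_j^{1/K}$. By the arithmetic–geometric mean inequality, the infimum of $\sum_cr_ce^{f_c}$ over $\Omega$ is $K\mu$. If $r_j>0$, it is attained only at $f_c=\ln(\mu/r_c)$. If $r_j=0$, it is approached but not attained. Hence $\mathcal E^*=K\,\mathbb E\mu$.

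We define functions $G_c(t,x,y)\le I_{\{y\ne c\}}e^t$ such that, for all $\Omega$-valued $\mathbf f$,

$$\mathbb E(G_{\mathbf f}|X=x)\ge K\mu-K\tau^{1/K}+\frac{\Delta_{\mathbf f}^2(x)}{96},\qquad \mathbb E(L_c^2|X=x)\le32\,\tau^{2/K-1}.\tag{15}$$

Write $i=C(\mathbf f)(x)$, and note that $f_i\ge0$ and $f_i\ge f_j$.

If $r_j<\tau$, take $G_c=I_{\{y\ne c\}}\min\{e^t,1\}$ and $L_c=1$. The conditional mean is nonnegative, and is at least $1/2$ when $i\ne j$. Since $\mu\le\tau^{1/K}$, (15) holds.

If $r_j\ge\tau$, put $M_j=\mu$ and $M_c=1$ for $c\ne j$. With $z=t-\ln(\mu/r_c)$, define

$$G_c=\frac{I_{\{y\ne c\}}}{r_c}\Big(\mu(1+z)+\min\{\mu(e^z-1-z),\,M_c\}\Big).$$

Without the cap $M_c$, this would equal $I_{\{y\ne c\}}e^t$. Where the cap is active, the bracket has derivative $\mu\le M_c$. Elsewhere its derivative is

$$\mu e^z\le2\mu(e^z-z)\le2(M_c+\mu)\le4M_c.$$

We may thus take $L_c=4M_cI_{\{y\ne c\}}/r_c$. Its conditional second moment is $16M_c^2/r_c$. This is at most $32$ for $c\ne j$, and at most $16r_j^{2/K-1}$ for $c=j$. The second part of (15) follows.

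The numbers $z_c=f_c-\ln(\mu/r_c)$ sum to zero. Therefore

$$\mathbb E(G_{\mathbf f}|X=x)=K\mu+\sum_c\min\{\mu(e^{z_c}-1-z_c),\,M_c\}.$$

All terms of the sum are nonnegative, so it suffices to treat $i\ne j$. Suppose first that $\mu\ge1/8$. Since

$$z_i-z_j\ge\ln(r_i/r_j)\ge r_i-r_j=\Delta_{\mathbf f}(x),$$

one of $|z_i|$ and $|z_j|$ is at least $\Delta_{\mathbf f}(x)/2$. By (11), the corresponding term is at least $\Delta^2_{\mathbf f}(x)/96$. Suppose next that $\mu<1/8$. Then $z_i\ge\ln(1/(2\mu))>0$, and

$$\mu(e^{z_i}-1-z_i)\ge\frac12-\mu-\mu\ln\frac1{2\mu}\ge\frac12-\frac{1+\ln4}8>\frac15.$$

Since $M_i=1$, this establishes (15) in all cases.

By (15), the bound in Lemma 3.1 is at most a constant times

$$\lambda K^2\sqrt{V/n}\;\tau^{1/K-1/2}=K\tau^{1/K}.$$

The empirical mean of $G_{\hat{\mathbf f}}$ is at most $\mathcal E_n(\hat{\mathbf f})$, and $\mathbb E\mathcal E_n(\hat{\mathbf f})\le\mathcal E^*+A(\lambda)+\varepsilon$. Integrating the first part of (15), we find

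$$\mathcal E^*-K\tau^{1/K}+Q/96\le\mathcal E^*+A(\lambda)+\varepsilon+O(K\tau^{1/K}).$$

Thus $Q\lesssim B$, and the first assertion follows from the Cauchy–Schwarz inequality.

For the second we use the standard splitting argument (Bartlett et al., 2006; Chen and Sun, 2006). If $\Delta_{\hat{\mathbf f}}(x)>0$, then $\Delta_{\hat{\mathbf f}}(x)\ge m(x)>0$. Hence (12) gives

$$\mathbb E\Delta_{\hat{\mathbf f}}(X)\le\gamma t^{1/(1-s)}+Q/t,\qquad0<t\le1.$$

Take $t=Q^{(1-s)/(2-s)}$, the case $Q=0$ being trivial. ■

The exponent $1/(2-s)$ agrees with Remark 2.5 for every $s\in[0,1)$. Combining the two bounds determines the admissible growth of the number of classes.

**Theorem 3.3** *Let $\phi(t)=e^{-t}$, let $\mathcal H$ be the stumps in the plane, and let $\hat{\mathbf f}$ minimize $\mathcal E_n$ over $\mathcal F_\lambda$. For $n\ge n_0$, $2\le K\le\sqrt n$ and $\lambda\ge\Lambda$,*

$$\sqrt\omega\ \lesssim\ \sup_{D\in\mathcal D_\lambda}\big(\mathbb E\mathcal R(C(\hat{\mathbf f}))-\mathcal R^*\big)\ \lesssim\ \lambda^{1/K}\sqrt\omega.\tag{16}$$

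*Suppose that $K=K_n\le\sqrt n$ and $29\ln n\le\lambda=\lambda_n\le(\ln n)^a$ for a fixed $a$ and all large $n$. Then the supremum tends to zero if and only if*

$$K_n\,n^{-1/K_n}\to0.$$

*This holds if $K_n\le\ln n/\ln\ln n$, and fails if $K_n\ge(1+\delta)\ln n/\ln\ln n$ for some $\delta>0$.*

**Proof.** Inequality (16) follows from Theorems 2.4 and 3.2, since $\mathcal D_\Lambda\subseteq\mathcal D_\lambda$ and the excess error is at most one. Its left side proves necessity.

For sufficiency, note that $\lambda_n^{1/K}$ is bounded when $K\ge\sqrt{\ln n}$. For smaller $K$ and large $n$,

$$K(\lambda_n^2/n)^{1/K}\le\sqrt{\ln n}\;e^{-\sqrt{\ln n}/2}\to0.$$

In the last two cases of the statement we have, respectively, $n^{1/K_n}\ge\ln n$ and $n^{1/K_n}\le(\ln n)^{1/(1+\delta)}$. ■

The exponential cost comes from the loss. The same family of distributions can be learned from polynomially many samples by convex minimization over the same votes.

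**Example 3.4** *Let $\mathcal D_\lambda$ still be defined by the exponential loss. Let $\tilde{\mathbf f}$ minimize over $\mathcal F_\lambda$ the empirical mean of the convex loss*

$$\tilde\Psi_y(\mathbf f)=(K-1)\ln\sum_ce^{-f_c}-f_y.$$

*Then every $D\in\mathcal D_\lambda$ satisfies*

$$\mathbb E\mathcal R(C(\tilde{\mathbf f}))-\mathcal R^*\lesssim(\lambda^2K^6V/n)^{1/4}.$$

**Proof.** Put $\hat r_c=(K-1)e^{-f_c}/\sum_{c'}e^{-f_{c'}}$. On $\Omega$, the loss $\tilde\Psi_y$ differs by a constant from $-\sum_{c\ne y}\ln\hat r_c$, so it is a multinomial logistic loss for the wrong labels. For $D\in\mathcal D_\lambda$, the optimal score is $f_c^*=\ln(\mu/r_c)$ almost surely, and at this score $\hat r_c=r_c$.

Let $i$ be the label predicted by $\mathbf f$ and $j$ the Bayes label, so that $\hat r_i\le\hat r_j$. Both $(r_c)$ and $(\hat r_c)$ sum to $K-1$. Using $\ln t\le2(\sqrt t-1)$, we see that the conditional excess loss of $\mathbf f$ over $\mathbf f^*$ is

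$$\sum_cr_c\ln\frac{r_c}{\hat r_c}\ge\sum_c\big(\sqrt{r_c}-\sqrt{\hat r_c}\big)^2\ge\frac12\big(\sqrt{r_i}-\sqrt{r_j}\big)^2\ge\frac{\Delta_{\mathbf f}^2}8.$$

The gradient of $\tilde\Psi_y$ has Euclidean norm at most $K$. Since $\mathbf f^*\in\mathcal F_\lambda$, symmetrization, (13) and (14) bound the expected excess loss of $\tilde{\mathbf f}$ by a constant times $\lambda K^3\sqrt{V/n}$. The Cauchy–Schwarz inequality gives the claim. ■

## References

B. Ávila Pires, M. Ghavamzadeh and C. Szepesvári. Cost-sensitive multiclass classification risk bounds. In *Proc. 30th International Conference on Machine Learning*, 2013.

B. Ávila Pires and C. Szepesvári. Multiclass classification calibration functions. arXiv:1609.06385, 2016.

P. L. Bartlett, M. I. Jordan and J. D. McAuliffe. Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101:138–156, 2006.

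P. L. Bartlett and M. Traskin. AdaBoost is consistent. *Journal of Machine Learning Research*, 8:2347–2368, 2007.

D. R. Chen and T. Sun. Consistency of multiclass empirical risk minimization methods based on convex loss. *Journal of Machine Learning Research*, 7:2435–2447, 2006.

E. Hazan, T. Koren and K. Y. Levy. Logistic regression: tight bounds for stochastic and online optimization. In *Proc. 27th Conference on Learning Theory*, 2014.

Y. Lee, Y. Lin and G. Wahba. Multicategory support vector machines: theory and application to the classification of microarray data and satellite radiance data. *Journal of the American Statistical Association*, 99:67–81, 2004.

P. M. Long and R. A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78:287–304, 2010.

G. Lugosi and N. Vayatis. On the Bayes-risk consistency of regularized boosting methods. *Annals of Statistics*, 32:30–55, 2004.

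A. Mao, M. Mohri and Y. Zhong. A universal growth rate for learning with smooth surrogate losses. arXiv:2405.05968, 2024.

A. Maurer. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251, 2016.

A. Osokin, F. Bach and S. Lacoste-Julien. On structured prediction theory with calibrated convex surrogate losses. arXiv:1703.02403, 2017.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes.* Springer, New York, 1996.

T. Zhang. Statistical analysis of some multi-category large margin classification methods. *Journal of Machine Learning Research*, 5:1225–1251, 2004.
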